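\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bs}{\boldsymbol}
\newcommand{\cl}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\op}{\bs R\bs G_0\bs F}
\newcommand{\RIP}{\mathrm{RIP}_{\ell_2/\ell_1}}
\newcommand{\fro}[1]{\|#1\|_{\rm F}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Restricted isometry for compressive radio-interferometric sensing:\\ a short proof by convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random beamforming compresses the data of a radio interferometer into rank-one projections (ROPs) of a matrix of visibilities. Leblanc, Wiaux and Jacques showed that $\cl O(K\ln(eN/K))$ time-integrated ROPs satisfy an $\ell_2/\ell_1$ restricted isometry property on $K$-sparse images of $N$ pixels, provided the visibilities nearly preserve the norms of these images. Their proof imports a concentration theorem for ROPs and extends it to all sparse images by a covering argument. We give a short proof of the full statement from first principles. First, the modulus of a ROP is at most a convex combination of squared one-dimensional marginals, which bounds its exponential moment. Second, if the measurements deviate from their mean at one image, they deviate on a whole shrunken copy of the unit ball, so one integral bounds the probability of failure. The proof uses no covering, chaining or imported concentration inequality. Its constants are explicit, and it allows dependent components within each sketching vector.
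\end{abstract}

\section{Introduction}\label{sec:intro}

A radio interferometer forms an image of the sky from correlations between antenna signals. Each correlation, or \emph{visibility}, is a Fourier sample of the image. With $Q$ antennas and $B$ time batches there are $V=Q(Q-1)B$ of them, which is costly to store for large arrays.

Leblanc, Wiaux and Jacques~\cite{LWJ} proposed to correlate random beams instead. This produces rank-one projections (ROPs) of the visibility matrices, which can be summed over time into $P$ \emph{integrated} ROPs (IROPs). Their main theorem~\cite[Prop.~2]{LWJ} states that the IROP operator has the $\ell_2/\ell_1$ restricted isometry property ($\RIP$) once $P$ exceeds the sparsity level, up to a logarithmic factor. Stable recovery by $\ell_1$ minimization follows.

This paper gives a simpler proof of that theorem, restated below as Prop.~\ref{prop:rip}. The whole argument is in App.~\ref{app:proof}. Its tools are convexity, the Cauchy--Schwarz inequality and Fubini's theorem.

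\subsection{Related Work}\label{sec:related}

The proof in~\cite[App.~D]{LWJ}, modeled on an analysis of lensless imaging~\cite{MCFLI}, has two stages. Concentration for a fixed image is quoted from Chen, Chi and Goldsmith~\cite[Prop.~1]{CCG}, who derive it for differences of real symmetric ROPs from the Hanson--Wright and Bernstein inequalities. Uniformity then comes from the method of Baraniuk \emph{et al.}~\cite{BDDW}, with a covering number estimate and an infinite sequence of approximations. Later work develops the sensing scheme~\cite{MROP,RAPHA}, and~\cite{RAPHA} still refers to~\cite{LWJ} for the $\RIP$.

For low-rank matrices, analogous properties of asymmetric ROPs are due to Cai and Zhang~\cite{CZ}; see also~\cite[Sec.~6.2]{CCDDDD}. The closest general result is that of Puy, Davies and Gribonval~\cite[Thm.~III.3]{PDG}. They use chaining to bound the uniform deviation of an empirical $\ell_1$-norm from its mean, and apply the bound to ROPs. Comparing such a norm with its mean goes back to the empirical method for embedding subspaces of $L_1$~\cite{Sch,BLM}. Estimates of the kind stated in Lemmas~\ref{lem:one} and~\ref{lem:unif} are therefore known, and our contribution is the short route to them.

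That route also has antecedents. Blum and Kalai~\cite{BK} compared a maximum with an average by shrinking a convex body toward the maximizer, in their analysis of universal portfolios. We borrow this device. Averaging also replaces nets in the PAC-Bayesian method of Catoni and coauthors. In particular, Zhivotovskiy~\cite[Sec.~2.1]{Zhi} bounds sample covariance matrices using uniform measures on balls and the variational formula for entropy. His process is bilinear, so its average over balls equals its value at their centers. Ours is a difference of two seminorms, and we use the triangle inequality instead. Finally, the comparison of moments in Lemma~\ref{lem:one} is classical, and the Taylor bound in Lemma~\ref{lem:unif} is the usual first step toward Bernstein's inequality.

\subsection{Contributions}\label{sec:contrib}

Table~\ref{tab:tools} compares our proof with the two closest ones that we know.

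\paragraph{One inequality for a single ROP}
The pointwise bound~\eqref{eq:convex} reduces the exponential moment of a ROP to the definition of the sub-Gaussian norm. It treats complex matrices directly and needs no Gaussian comparison or singular value decomposition.

\paragraph{One integral for all images on a support}
Integrating that moment over an ellipsoid gives both sides of the $\RIP$ together. No finite set of test images is constructed, and no approximation is iterated.

\paragraph{The full statement}
We recover the sample complexity, probability and isometry bounds of~\cite{LWJ}, with explicit constants. In fact, the $\ell_1$-norm of the measurements stays within $25\%$ of its mean on all sparse images.

\begin{table}[t]
\centering
\caption{Tools used at each stage of the proof.}
\label{tab:tools}
\scriptsize
\begin{tabular}{|l|l|l|l|}
\hline
Stage & \cite{LWJ} with \cite{CCG} & \cite{PDG} & Here\\
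\hline
One ROP & Hanson--Wright & Moment growth & Convexity \eqref{eq:convex}\\
One image & Bernstein & Increment tails & Taylor \eqref{eq:mgf}\\
All images & Net, recursion & Nets, chaining & Integral \eqref{eq:integral}\\
\hline
\end{tabular}
\end{table}

\subsection{Notations and Conventions}

We keep the notation of~\cite{LWJ}. Vectors and matrices are bold, $\cdot^*$ is the conjugate transpose, and $\fro{\cdot}$ is the Frobenius norm. The set $\Sigma_K$ consists of the vectors of $\Rbb^N$ with at most $K$ nonzero entries. The vector $\bs v_S$ agrees with $\bs v$ on the index set $S$ and vanishes elsewhere, while $\bs v_K$ keeps the $K$ entries of largest modulus.

\section{Acquisition and Sensing Model}\label{sec:model}

We recall the part of the model of~\cite{LWJ} that enters the theorem. The visibilities of an image $\bs v\in\Rbb^N$ in one batch form a $Q\times Q$ matrix. Placing the $B$ matrices along a block diagonal gives the \emph{total interferometric matrix}. Its diagonal carries only the mean of the image. Let $\bs H(\bs v)\in\Cbb^{QB\times QB}$ be this matrix with its diagonal set to zero.

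The $V$ visibilities left in $\bs H(\bs v)$ are listed by $\bs G_0\bs F\bs v$, where $\bs F$ is the discrete Fourier transform and $\bs G_0$ interpolates at the nonzero baselines. The operator $\bs R$ takes ROPs with sketching vectors $\bs\alpha_p,\bs\beta_p\in\Cbb^{QB}$, $1\leq p\leq P$. By these definitions,
\begin{equation}\label{eq:model}
\begin{aligned}
(\op\bs v)_p&=\bs\alpha_p^*\bs H(\bs v)\bs\beta_p,\\
\fro{\bs H(\bs v)}&=\|\bs G_0\bs F\bs v\|_2 .
\end{aligned}
\end{equation}
We use only~\eqref{eq:model} and the linearity of $\bs v\mapsto\bs H(\bs v)$.

\section{Image Recovery Guarantees}\label{sec:recovery}

\subsection{Working Assumptions}

There are six assumptions in~\cite{LWJ}. The first four (bounded field of view, bandlimitedness, distinct visibilities and sparsity) set up the discrete model above and play no further role. The other two follow. We fix a sparsity level $1\leq K_0\leq N$ and put $\varpi:=L^2/\sqrt N$, where $L$ is the width of the field of view.

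\begin{assumption}[Visibility sampling]\label{h:vis}
For all $\bs v\in\Sigma_{K_0}$,
\[
\varpi\sqrt{\tfrac{V}{2N}}\,\|\bs v\|_2\leq\|\bs G_0\bs F\bs v\|_2\leq\varpi\sqrt{\tfrac{3V}{2N}}\,\|\bs v\|_2 .
\]
\end{assumption}

This is what~\cite[Assumption~5]{LWJ} postulates at distortion $1/2$ when $V\geq4K_0\,\mathrm{plog}(N,K_0)$, with $\mathrm{plog}$ a polylogarithmic factor. The condition on $V$ in~\cite[Prop.~2]{LWJ} serves only to invoke it.

\begin{assumption}[Sub-Gaussian sketches]\label{h:sketch}
The $2P$ sketching vectors are independent copies of a random vector $\bs\rho\in\Cbb^{QB}$. For some $\kappa>0$ and every unit vector $\bs u\in\Cbb^{QB}$,
\begin{equation}\label{eq:subg}
\E|\bs u^*\bs\rho|^2\geq1,\qquad \E\exp\big(|\bs u^*\bs\rho|^2/\kappa^2\big)\leq2 .
\end{equation}
\end{assumption}

The least such $\kappa$ is, by definition, the sub-Gaussian norm of $\bs\rho$. Since $e^x\geq1+x$, \eqref{eq:subg} forces $\kappa\geq1$.

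Assumption~\ref{h:sketch} covers~\cite[Assumption~6]{LWJ}, where the components are i.i.d.\ and sub-Gaussian. Their variance is implicitly normalized there, and we take it to be $1$, as for the random phases used in that paper. Then $\bs u^*\bs\rho$ has variance $1$, which gives the first inequality in~\eqref{eq:subg}. For centered components, $\kappa$ is bounded independently of $Q$ and $B$, and random phases allow $\kappa^2=2$. App.~\ref{app:kappa} recalls these standard facts.

\subsection{Data Centering}

The mean of the sky image $\bs\theta\in\Rbb^N$ is estimated separately in~\cite{LWJ}, and its contribution is subtracted from the data. What remains is
\[
\bs z^{\rm c}=\op\bs\theta+\bs\xi^{\rm c},\qquad\|\bs\xi^{\rm c}\|_1\leq\epsilon,
\]
for a noise $\bs\xi^{\rm c}$. We therefore study the random seminorm
\[
f(\bs v):=\tfrac1P\|\op\bs v\|_1=\frac1P\sum_{p=1}^P|\bs\alpha_p^*\bs H(\bs v)\bs\beta_p| .
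\]

\subsection{Reconstruction Analysis}

The image is estimated by a solution $\widetilde{\bs\theta}$ of
\[
\min_{\bs v\in\Rbb^N}\|\bs v\|_1\quad\text{s.t.}\quad\|\bs z^{\rm c}-\op\bs v\|_1\leq\epsilon .
\]
The operator $\op$ has the $\RIP(\Sigma_k,{\sf m}_k,{\sf M}_k)$ if
\[
{\sf m}_k\|\bs v\|_2\leq f(\bs v)\leq{\sf M}_k\|\bs v\|_2\qquad\text{for all }\bs v\in\Sigma_k .
\]
This property implies recovery by the following deterministic result~\cite[Prop.~1]{LWJ}. We include its standard proof, due in essence to Cand\`es, Romberg and Tao~\cite{CRT}, for completeness. The main theorem does not depend on it.

\begin{proposition}[Instance optimality]\label{prop:io}
Let $K'>2K$, and let $\op$ have the $\RIP(\Sigma_k,{\sf m}_k,{\sf M}_k)$ for $k\in\{K',K+K'\}$. Put ${\sf m}:={\sf m}_{K+K'}$ and ${\sf M}:={\sf M}_{K'}$. If ${\sf m}/\sqrt2-{\sf M}\sqrt{K/K'}\geq\gamma>0$, then, for every $\bs\theta$,
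\[
\|\bs\theta-\widetilde{\bs\theta}\|_2\leq\frac{6{\sf M}}{\gamma}\,\frac{\|\bs\theta-\bs\theta_K\|_1}{\sqrt{K'}}+\frac4\gamma\,\frac\epsilon P .
\]
\end{proposition}

\begin{proof}
Put $\bs d:=\widetilde{\bs\theta}-\bs\theta$ and $\eta:=\|\bs\theta-\bs\theta_K\|_1/\sqrt{K'}$, and let $S$ index the $K$ entries kept in $\bs\theta_K$. Feasibility gives $f(\bs d)\leq2\epsilon/P$, and minimality gives $\|\bs d_{S^c}\|_1\leq\|\bs d_S\|_1+2\sqrt{K'}\eta$.

Split $S^c$ into blocks $T_1,T_2,\dots$ of size $K'$ (the last may be smaller) by decreasing $|d_i|$, and put $T:=S\cup T_1$. Since $\|\bs d_{T_j}\|_2\leq\|\bs d_{T_{j-1}}\|_1/\sqrt{K'}$ for $j\geq2$,
\[
r:=\sum_{j\geq2}\|\bs d_{T_j}\|_2\leq\sqrt{K/K'}\,\|\bs d_T\|_2+2\eta .
\]
Thus ${\sf m}\|\bs d_T\|_2\leq f(\bs d_T)\leq2\epsilon/P+{\sf M}r$ implies $\gamma\|\bs d_T\|_2\leq2\epsilon/P+2{\sf M}\eta$. We conclude from $\|\bs d\|_2\leq\|\bs d_T\|_2+r\leq2\|\bs d_T\|_2+2\eta$ and $\gamma\leq{\sf m}\leq{\sf M}$.
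\end{proof}

To state the main theorem, call $c_1,c_2>0$ \emph{admissible} if
\begin{equation}\label{eq:adm}
c_1\fro{\bs H(\bs v)}\leq\E f(\bs v)\leq c_2\fro{\bs H(\bs v)}
\end{equation}
for all $\bs v\in\Sigma_{K_0}$.

\begin{proposition}[$\RIP$ of the IROP operator]\label{prop:rip}
Under Assumptions~\ref{h:vis} and~\ref{h:sketch}, the constants $c_1=1/(6\kappa^6)$ and $c_2=\kappa^2$ are admissible. Moreover, there are $C,c>0$, depending only on $\kappa$, such that if
\[
P\geq CK_0\ln\big(\tfrac{12eN}{K_0}\big),
\]
then, with probability exceeding $1-e^{-cP}$,
\begin{equation}\label{eq:relative}
\tfrac34\,\E f(\bs v)\leq f(\bs v)\leq\tfrac54\,\E f(\bs v)\qquad\text{for all }\bs v\in\Sigma_{K_0}.
\end{equation}
On this event, for every admissible pair $c_1,c_2$, the operator $\op$ has the $\RIP(\Sigma_{K_0},{\sf m}_{K_0},{\sf M}_{K_0})$ with
\begin{equation}\label{eq:bounds}
{\sf m}_{K_0}=\tfrac34c_1\varpi\sqrt{\tfrac V{2N}},\qquad{\sf M}_{K_0}=\tfrac54c_2\varpi\sqrt{\tfrac{3V}{2N}} .
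\end{equation}
\end{proposition}

The proof is in App.~\ref{app:proof}. Since $\frac34>\frac23$ and $\frac54<\frac43$, \eqref{eq:bounds} gives the strict bounds of~\cite[Prop.~2]{LWJ}. This remains true if $c_1,c_2$ are taken to be the constants of the concentration lemma quoted there, because the law of large numbers makes any such constants admissible.

To combine the two propositions, take $K'=\lceil67(c_2/c_1)^2K\rceil$ and $K_0=K+K'$, assumed at most $N$. Then $K'\geq8({\sf M}_{K_0}/{\sf m}_{K_0})^2K$, so Prop.~\ref{prop:io} applies with $\gamma={\sf m}_{K_0}/(2\sqrt2)$. Hence $P$ of order $K\ln(eN/K)$ suffices to have, with probability exceeding $1-e^{-cP}$ and for all images at once,
\[
\|\bs\theta-\widetilde{\bs\theta}\|_2=\cl O\Big(\frac{\|\bs\theta-\bs\theta_K\|_1}{\sqrt K}+\frac{\sqrt N}{\varpi\sqrt V}\,\frac\epsilon P\Big).
\]
With the explicit $c_1,c_2$ above, the implied constants depend only on $\kappa$.

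\section{Conclusion and Perspectives}

The $\RIP$ of the IROP operator follows from two uses of convexity, one on a single measurement and one on the set of images. We have not optimized the constants, which are far larger than the experiments of~\cite{LWJ} suggest. The proof needs independence between measurements. Like the original, it therefore does not give a guarantee for the modulated scheme of~\cite{LWJ} in terms of its total number of measurements.

\appendices

\section{Proof of Prop.~\ref{prop:rip}}\label{app:proof}

We first bound a single measurement.

\begin{lemma}[One ROP]\label{lem:one}
Let $\bs\alpha,\bs\beta$ be independent and satisfy~\eqref{eq:subg}, and let $\fro{\bs H}=1$. Then $Z:=|\bs\alpha^*\bs H\bs\beta|$ satisfies
\[
\E e^{Z/\kappa^2}\leq2\qquad\text{and}\qquad\tfrac1{6\kappa^6}\leq\E Z\leq\kappa^2 .
\]
\end{lemma}

\begin{proof}
Write the rows of $\bs H$ as $s_j\bs u_j^*$, with unit vectors $\bs u_j$, $s_j\geq0$ and $\sum_js_j^2=1$. Write $\bs H\bs\beta=\|\bs H\bs\beta\|_2\,\bs w$, with a unit vector $\bs w$ that depends only on $\bs\beta$. By $ab\leq(a^2+b^2)/2$,
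\begin{equation}\label{eq:convex}
Z=|\bs w^*\bs\alpha|\,\|\bs H\bs\beta\|_2\leq\tfrac12|\bs w^*\bs\alpha|^2+\sum_j\tfrac{s_j^2}2|\bs u_j^*\bs\beta|^2 .
\end{equation}
The weights on the right sum to $1$. Each squared modulus obeys the exponential bound in~\eqref{eq:subg}, the first one after conditioning on $\bs\beta$. Convexity of the exponential gives $\E e^{Z/\kappa^2}\leq2$.

From $e^x\geq1+x+x^3/6$ for $x\geq0$, we get $\E Z\leq\kappa^2$ and $\E Z^3\leq6\kappa^6$. The first bound in~\eqref{eq:subg}, applied to $\bs\alpha$ and then to $\bs\beta$, gives $\E Z^2\geq\E\|\bs H\bs\beta\|_2^2\geq1$. By Cauchy--Schwarz,
\[
1\leq(\E Z^2)^2\leq\E Z\;\E Z^3\leq6\kappa^6\,\E Z.\qedhere
\]
\end{proof}

The next lemma treats all images with a given support.

\begin{lemma}[Uniform deviation]\label{lem:unif}
Let $X_1,\dots,X_P$ be i.i.d.\ random seminorms on $\Rbb^k$. Let $\cl E\subset\Rbb^k$ be a compact convex set of positive volume with $\E e^{X_1(\bs v)}\leq2$ for all $\bs v\in\cl E$. Put $f:=\frac1P\sum_pX_p$, $g:=\E f$, $h:=f-g$ and $D:=\max_{\cl E}|h|$. Then, for $0<t\leq1/4$,
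\[
\Pbb[D\geq4t]\leq2\,(2/t)^k\,e^{-t^2P}.
\]
\end{lemma}

\begin{proof}
For $|s|\leq1$ and $x\geq0$, the exponential series gives $e^{sx}\leq1+sx+s^2(e^x-1)$. So, for $\bs v\in\cl E$,
\[
\E e^{sX_1(\bs v)}\leq1+sg(\bs v)+s^2\leq e^{sg(\bs v)+s^2}.
\]
Taking $s=\pm t$ and using independence,
\begin{equation}\label{eq:mgf}
\E e^{tP|h(\bs v)|}\leq2e^{t^2P}.
\end{equation}

Both $f$ and $g$ are seminorms. On $\cl E$ we have $g\leq\E e^{X_1}-1\leq1$, and hence $f\leq1+D$. Choose $\bs u\in\cl E$ with $|h(\bs u)|=D$. For $\bs x\in\cl E$ and $\bs y:=(1-\frac t2)\bs u+\frac t2\bs x$, the triangle inequality for $f$ and for $g$ gives
\[
|h(\bs y)|\geq(1-\tfrac t2)D-\tfrac t2\big(f(\bs x)+g(\bs x)\big)\geq(1-t)D-t .
\]
If $D\geq4t$, the right side is at least $2t$. As $\bs x$ ranges over $\cl E$, the points $\bs y$ fill a subset of $\cl E$ of volume $(t/2)^k\vol\cl E$. Therefore
\begin{equation}\label{eq:integral}
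\Pbb[D\geq4t]\,\big(\tfrac t2\big)^ke^{2t^2P}\leq\E\int_{\cl E}e^{tP|h(\bs v)|}\frac{\mathrm d\bs v}{\vol\cl E}\leq2e^{t^2P},
\end{equation}
where the last step is Fubini's theorem and~\eqref{eq:mgf}.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:rip}]
By homogeneity, Lemma~\ref{lem:one} shows that $1/(6\kappa^6)$ and $\kappa^2$ are admissible. Set
\[
t:=\frac1{96\kappa^8},\qquad c:=\frac{t^2}2,\qquad C:=\frac{1+\ln(32\kappa^8)}c .
\]
For each set $S$ of $K_0$ pixels, \eqref{eq:model} and Assumption~\ref{h:vis} show that
\[
\cl E_S:=\{\bs v\in\Rbb^N:\ \bs v=\bs v_S,\ \kappa^2\fro{\bs H(\bs v)}\leq1\}
\]
is a $K_0$-dimensional ellipsoid. By Lemma~\ref{lem:one}, the seminorms $X_p(\bs v):=|\bs\alpha_p^*\bs H(\bs v)\bs\beta_p|$ satisfy the hypothesis of Lemma~\ref{lem:unif} on it. Hence $|f-\E f|<4t$ on every $\cl E_S$, except with probability at most
\[
2\binom N{K_0}\Big(\frac2t\Big)^{K_0}e^{-t^2P}\leq\Big(32\kappa^8\cdot\frac{12eN}{K_0}\Big)^{K_0}e^{-2cP}<e^{-cP}.
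\]
The first inequality uses $\binom N{K_0}\leq(eN/K_0)^{K_0}$. The second uses $\ln(12eN/K_0)>1$ and the bound on $P$.

Outside that event, homogeneity gives, for all $\bs v\in\Sigma_{K_0}$,
\[
|f(\bs v)-\E f(\bs v)|\leq4t\kappa^2\fro{\bs H(\bs v)}=\frac{\fro{\bs H(\bs v)}}{24\kappa^6}\leq\tfrac14\E f(\bs v).
\]
This is~\eqref{eq:relative}. Then~\eqref{eq:bounds} follows from~\eqref{eq:adm}, \eqref{eq:model} and Assumption~\ref{h:vis}.
\end{proof}

\begin{remark}
Comparing $f$ with its own mean also avoids a slip at the end of~\cite[App.~D]{LWJ}. Bounds $c_1'\leq f\leq c_2'$ on a $\lambda$-net give there the lower bound $c_1'-\frac\lambda{1-\lambda}c_2'$, which is smaller than the stated $\frac{1-2\lambda}{1-\lambda}c_1'$. That argument is repaired by taking $\lambda=c_1'/(4c_2')$ instead of $1/4$.
\end{remark}

\section{The sub-Gaussian norm of the usual sketches}\label{app:kappa}

This standard computation only evaluates $\kappa$ and is not used in App.~\ref{app:proof}. Let the components of $\bs\rho$ be independent, centered and sub-Gaussian with parameter $\sigma$, meaning that
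\[
\E e^{\re(\bar z\rho_q)}\leq e^{\sigma^2|z|^2/4}\qquad\text{for all }z\in\Cbb .
\]
By independence, $W:=\bs u^*\bs\rho$ obeys the same bound for each unit vector $\bs u$. Let $\zeta$ be an independent standard complex Gaussian variable, so that $\E e^{2\re(\bar\zeta w)}=e^{|w|^2}$ for $w\in\Cbb$. Then
\[
\E e^{|W|^2/(2\sigma^2)}=\E e^{\sqrt2\re(\bar\zeta W)/\sigma}\leq\E e^{|\zeta|^2/2}=2,
\]
so we may take $\kappa^2=2\sigma^2$. For a uniform random phase,
\[
\E e^{\re(\bar z\rho_q)}=\sum_{n\geq0}\frac{(|z|^2/4)^n}{(n!)^2}\leq e^{|z|^2/4},
\]
which allows $\sigma=1$ and $\kappa^2=2$.

\end{document}
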